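# Hölder Exponents of Affine-Invariant Sliced-Wasserstein on Symmetric Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions of $d\times d$ covariance matrices can be sliced in the Log-Euclidean or in the Affine-Invariant geometry. We study the best exponent $\alpha$ in a bound $W_1\le C\,\mathrm D^\alpha$, for measures on a fixed ball and a sliced discrepancy $\mathrm D$ of order one. Log-Euclidean slices with a fixed law of directions require $1/\alpha\ge d(d+1)/2$. For the Affine-Invariant discrepancy HSPDSW of Bonet et al. (2023), we show that the optimal $1/\alpha$ lies between $d(3d+5)/8-1/4$ and $d(3d+5)/8+1/2$. The lower bound holds for every law of directions. The upper bound is exactly the smallest order of a negative Sobolev norm that HSPDSW controls with every exponent below one. When $d\ge3$ and the best orthogonally invariant law is chosen for each pair of measures, the optimal exponent is exactly $8/(3d^2+d+8)$. These three lower bounds come from one example: a thin plate along a level set of a Busemann-type function whose coefficients are only half sorted.

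## 1. Introduction

An M/EEG recording can be summarized by a distribution of covariance matrices, that is, by a probability measure on the symmetric positive definite (SPD) matrices. To compare such measures, Bonet et al. (2023) introduced SPDSW, a Sliced-Wasserstein distance for the Log-Euclidean metric. Following Bonnotte (2013), they proved that on a ball
$$W_p^p\le C\,\mathrm{SPDSW}_p^{1/(n+1)},\qquad n=d(d+1)/2 .$$
They also defined an Affine-Invariant version, HSPDSW, for which they gave no such bound. Bonet et al. (2024) extended both constructions to Cartan–Hadamard manifolds.

The Euclidean comparison is now well understood. Carlier et al. (2025) proved that the optimal exponent at order one is $1/n$. Bobkov & Götze (2024) and Niles-Weed & Shkrob (2026) settled the max-sliced case, and Zighem (2026) treated all orders. The Log-Euclidean geometry is flat, so at order one the exponent above improves to $1/n$ and no further.

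We show that the Affine-Invariant geometry lowers the reciprocal exponent by about a quarter for large $d$, and that no fixed law of directions lowers it substantially more. The gain depends on the sampler of Bonet et al. (2023), which draws the eigenvalues of a direction uniformly on a sphere.

**Contributions.** All results concern measures on a fixed ball and slices compared in $W_1$.

- We construct an example that limits the exponent of Affine-Invariant slicing for every law of directions.
- We prove that HSPDSW reaches this limit up to an additive $3/4$ in the reciprocal exponent. For $d\ge3$, it has a better exponent than Log-Euclidean slicing with any fixed law.
- We find the exact Sobolev order controlled by HSPDSW. For $d\ge3$, we also find the exact exponent when the eigenvalues of the direction are optimized.
- We show that a Gaussian sampler loses the gain.

## 2. Sliced discrepancies on SPD matrices

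This section defines the discrepancies and states the main results. All proofs are in Appendix A.

### 2.1. Euclidean Sliced-Wasserstein distance

For a compactly supported real measure $\sigma$ of mass zero, let $\|\sigma\|_{KR}=\sup\{\int g\,d\sigma:\mathrm{Lip}(g)\le1\}$. Then $W_1(\mu,\nu)=\|\mu-\nu\|_{KR}$. On $\mathbb R$, this is the $L^1$ norm of the distribution function of $\sigma$.

The distance $\mathrm{SW}_1$ averages $W_1$ over uniformly distributed linear projections. On a ball of $\mathbb R^n$ with $n\ge3$, one has $W_1\le C\,\mathrm{SW}_1^{1/n}$, and the exponent is optimal (Carlier et al., 2025).

### 2.2. Background on SPD matrices

Fix $d\ge2$ and $R>0$, and put $m=d(d-1)/2$, so that $n=d+m$. We equip $S_d^{++}(\mathbb R)$ with the Affine-Invariant metric $\mathrm{Tr}(M^{-1}AM^{-1}B)$. Its ball $\mathcal B_R=\{\|\log M\|_F\le R\}$ is also a Log-Euclidean ball. The two distances are bi-Lipschitz equivalent on it, so the choice of ground cost does not affect exponents.

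Write $M=U\,\mathrm{diag}(e^{h_1},\dots,e^{h_d})\,U^T$, with $U$ unit upper triangular with entries $u_{jl}$. This defines global coordinates $(h,u)\in\mathbb R^d\times\mathbb R^m$. For $P$ in the orthogonal group $\mathcal O_d$, set $h_P(M)=h(P^TMP)$. We write $dP$ for the Haar probability measure.

Let $\mathcal C=\{k\in\mathbb R^d:k_1\ge\dots\ge k_d\}$. A symmetric matrix of unit norm can be written $A=P\,\mathrm{diag}(\theta)P^T$ with $\theta\in\mathcal C\cap S^{d-1}$. Its Busemann function is
$$B^A(M)=-\langle\theta,h_P(M)\rangle$$
(Bridson & Haefliger, 1999, II.10; Bonet et al., 2023, Appendix D).

### 2.3. Construction of the discrepancies

A *slicing law* is a probability measure $\Pi$ on the symmetric matrices of unit norm. Bonet et al. (2023) use the law $\lambda_S$ of $P\,\mathrm{diag}(\theta)P^T$, where $P$ is Haar distributed and $\theta$ is independent and uniform on $S^{d-1}$. They call it uniform, but it differs from the surface measure, under which the eigenvalues have density proportional to $\prod_{j<l}|\theta_j-\theta_l|$.

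**Definition 2.1.** For a slicing law $\Pi$, let
$$\mathrm{HSW}^\Pi(\mu,\nu)=\int W_1(B^A_\#\mu,B^A_\#\nu)\,d\Pi(A).$$
Define $\mathrm{LSW}^\Pi$ in the same way with the projections $\mathrm{Tr}(A\log M)$. For $\theta\in\mathcal C\cap S^{d-1}$ and $1\le q\le\infty$, let
$$w_\sigma(\theta)=\int_{\mathcal O_d}\big\|\langle\theta,h_P\rangle_\#\sigma\big\|_{KR}\,dP,\qquad \mathrm D_q(\mu,\nu)=\|w_{\mu-\nu}\|_{L^q},$$
where $\mathcal C\cap S^{d-1}$ carries its uniform probability measure.

Thus $\mathrm{SPDSW}_1=\mathrm{LSW}^{\lambda_S}$ and $\mathrm{HSPDSW}_1=\mathrm{HSW}^{\lambda_S}=\mathrm D_1$. The discrepancy $\mathrm D_\infty$ is the supremum of $\mathrm{HSW}^\Pi$ over all laws invariant under orthogonal conjugation.

The *optimal exponent* $\alpha(\mathrm D)$ is the supremum of the $\alpha\ge0$ for which $W_1\le C\,\mathrm D^\alpha$ holds on $\mathcal P(\mathcal B_R)$ with some constant $C$.

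### 2.4. Properties of HSPDSW

Let $\varepsilon=0$ if $m$ is even, that is, if $d\equiv0,1\pmod 4$, and let $\varepsilon=1$ otherwise. Put
$$\kappa=d+\frac{3m}4=\frac{d(3d+5)}8,\qquad \kappa'=1+\frac d2+\frac{3m}4=\frac{3d^2+d+8}8 .$$

**Comparison with the Wasserstein distance.** The first theorem gives a limit for all laws and shows that $\lambda_S$ nearly reaches it.

**Theorem 2.2.** *For every slicing law $\Pi$,*
$$\alpha(\mathrm{HSW}^\Pi)\le\frac1{\kappa-\varepsilon/4}.\qquad\text{Moreover,}\qquad\alpha(\mathrm{HSPDSW}_1)\ge\frac1{\kappa+1/2}.$$

We have $W_p^p\le(2R)^{p-1}W_1$ and $\mathrm{HSPDSW}_1\le\mathrm{HSPDSW}_p$. Hence $W_p^p\le C\,\mathrm{HSPDSW}_p^\alpha$ on $\mathcal P(\mathcal B_R)$ for all $p\ge1$ and $0<\alpha<1/(\kappa+1/2)$.

**Exact exponents.** Theorem 2.2 leaves a gap of $1/2+\varepsilon/4$ in $1/\alpha$, which we do not close. In the next two comparisons there is no gap.

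Let $\Delta$ be the Laplace–Beltrami operator and $\|\sigma\|_{H^{-s}}=\|(1-\Delta)^{-s/2}\sigma\|_{L^2}$. For $s>n/2$, this is the maximum mean discrepancy of a Matérn kernel.

**Theorem 2.3.** *Let $s>n/2$. The inequality $\|\mu-\nu\|_{H^{-s}}\le C_\beta\,\mathrm{HSPDSW}_1(\mu,\nu)^\beta$ holds on $\mathcal P(\mathcal B_R)$ for every $\beta\in(0,1)$ if and only if $s\ge\kappa+1/2$. This condition remains necessary for every $\mathrm{HSW}^\Pi$.*

**Theorem 2.4.** *For $d\ge3$ and $2\le q\le\infty$,*
$$\alpha(\mathrm D_q)=\frac1{\kappa'}=\frac8{3d^2+d+8}.$$

**Role of the geometry and of the sampler.** Bonet et al. (2023) mention the cheaper sampler $(Z+Z^T)/\|Z+Z^T\|_F$, where $Z$ has independent standard Gaussian entries. Its law $\Pi_G$ is the surface measure.

**Proposition 2.5.** *We have $\alpha(\mathrm{HSW}^{\Pi_G})\le1/n$, and $\alpha(\mathrm{LSW}^\Pi)\le1/n$ for every $\Pi$.*

The second assertion is an averaged form of the known Euclidean obstruction, included for comparison. Since $\lambda_S$ dominates a multiple of $\Pi_G$, the theorem of Carlier et al. gives $\alpha(\mathrm{SPDSW}_1)=1/n$. Note that $\kappa+1/2<n$ for all $d\ge3$.

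The table lists reciprocal exponents. The size $d=53$ is that of the MEG experiments of Bonet et al. (2023).

| $d$ | Original bound | $\mathrm{SPDSW}_1$ | $\mathrm{HSPDSW}_1$ | $\mathrm D_q$, $q\ge2$ |
|---|---|---|---|---|
| 3 | 7 | 6 | $[5,\ 5.75]$ | 4.75 |
| 22 | 254 | 253 | $[195,\ 195.75]$ | 185.25 |
| 53 | 1432 | 1431 | $[1086.5,\ 1087]$ | 1061 |

## 3. From Curvature to Hölder Exponents

The following picture motivates the proofs but is not used in them. For $j<l$, the second derivative of $\langle k,h\rangle$ along $\exp\big(t(E_{jl}+E_{lj})\big)$ at $t=0$ is $k_l-k_j$. So the level sets bend one way in all $m$ directions when $k$ is decreasing, and the other way when $k$ is increasing. The slices test both kinds of level sets, and an oscillating front cannot follow both. It can, however, follow each of them in half of the directions.

### 3.1. An uncertainty inequality

For a complex measure $\sigma$ on $\mathcal B_R$, $z\in\mathbb C^d$ and $k\in\mathbb R^d$, define
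$$F_\sigma(z,P)=\int e^{\langle z,h_P(M)\rangle}d\sigma(M),\qquad\hat\sigma(k,P)=F_\sigma(\rho+ik,P),\qquad\rho_j=\frac{d+1-2j}4 .$$
The function $\hat\sigma$ is the Helgason–Fourier transform. We write $\|\hat\sigma(k)\|_p$ for its $L^p(dP)$ norm.

Given a parameter $N\ge2$, we write $X\lessapprox Y$ if, for all $\eta,L>0$,
$$X\le C_{\eta,L}\,(N^\eta Y+N^{-L}).$$
A quantity is *negligible* if it is $O(N^{-L})$ for every $L$. Constants may depend on $d$, $R$ and fixed cutoff functions.

**Proposition 3.1.** *Let $\sigma$ be a real measure on $\mathcal B_R$ of total variation at most $2$. Let $k^*=(-k_d,\dots,-k_1)$. For $|k|\le N$,*
$$\|\hat\sigma(k)\|_2^2\lessapprox(1+|k|)^{m/2}\,\|\hat\sigma(k)\|_1\,\|\hat\sigma(k^*)\|_1 .$$

The map $k\mapsto k^*$ preserves $\mathcal C$, so the slices control both factors. The proof uses the classical factorization of intertwining operators into rank-one steps (Schiffmann, 1971). Passing from an $L^1\to L^\infty$ bound to an uncertainty inequality is in the spirit of Donoho & Stark (1989).

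### 3.2. Half-sorted plates

Let $\ell=(m-\varepsilon)/2$. Choose a strict ordering of $d$ coordinates in which the first is the largest and exactly $\ell$ pairs $j<l$ satisfy $\xi_j<\xi_l$. This is possible because $\ell\le\binom{d-1}2$. Let $\Xi\subset S^{d-1}$ be a closed cap of vectors with this ordering.

Take a real smooth function $\chi(h,u)$, even in $h$, with $\chi(0)=1$, and supported in a small cube centered at $0$ and contained in $\mathcal B_{R/2}$. Let $\chi_N$ be obtained from $\chi$ by replacing $u_{12}$ with $N^{\varepsilon/2}u_{12}$. Take a real nonzero $\psi\in C_c^\infty((2,3))$. For $\xi\in\Xi$, define
$$g_\xi=\chi_N(h,u)\int\psi(t)\sin\big(tN\langle\xi,h\rangle\big)\,dt,\qquad\sigma_\xi=g_\xi\,dh\,du .$$
The measure $\sigma_\xi$ has mass zero. It is concentrated on a plate of volume about $V=N^{-1-\varepsilon/2}$. More precisely, for large $N$ and each $j\ge0$,
$$\int|g_\xi|\le CV,\qquad\int g_\xi^2\ge cV,\qquad\int|\nabla^jg_\xi|^2\le C_jN^{2j}V,\qquad|\nabla^jg_\xi|\le C_jN^j.\tag{1}$$

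**Proposition 3.2.** *Uniformly in $\xi\in\Xi$ and $\theta\in\mathcal C\cap S^{d-1}$,*
$$w_{\sigma_\xi}(\theta)\lessapprox V\,N^{-1-3m/4+\varepsilon/4}.$$
*For each $\eta>0$, $w_{\sigma_\xi}(\theta)$ is negligible unless $\theta$ is within $N^{-1+\eta}$ of a permutation of $\xi$ or of $-\xi$.*

Flat oscillating plates are the examples of Carlier et al. (2025). Superposing randomly shifted plates, as we do for Theorem 2.4, is an idea of Niles-Weed & Shkrob (2026). The new ingredient is the half-sorted shape.

## 4. Conclusion

On a ball and at order one, Affine-Invariant slicing replaces the dimension $d+m$ by $d+3m/4$ in the comparison with the Wasserstein distance, up to an additive $1/2$. Half-sorted plates show that no fixed law of directions goes below $d+3m/4-1/4$. The exact value of $\alpha(\mathrm{HSPDSW}_1)$ is not determined here, nor is the attainment of the suprema. Our constants depend on $d$ and $R$, and the results make no prediction about accuracy on M/EEG tasks.

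## A. Proofs

We write $\mathcal E$ for the group of diagonal sign matrices and $T_j$ for the matrix exchanging coordinates $j$ and $j+1$. The rotation by $\phi$ in those two coordinates is $r_j(\phi)$. We take $N$ large whenever needed.

### A.1. Tools

**Fourier inversion** (Helgason, 2008, III.1; Terras, 2016, §1.3). Identify a function $g\in C_c^\infty$ with $g$ times the Riemannian volume. Let $\varpi(k)=c_d\prod_{j<l}(k_j-k_l)\tanh\pi(k_j-k_l)$, with a suitable $c_d>0$. Then
$$g(M)=\iint\hat g(k,P)\,e^{\langle\rho-ik,h_P(M)\rangle}\,dP\,\varpi(k)\,dk,\qquad\|g\|_{L^2}^2=\int\|\hat g(k)\|_2^2\,\varpi(k)\,dk .$$
The operator $-\Delta$ acts as multiplication by $|k|^2+|\rho|^2$. Consequently
$$\|\sigma\|_{H^{-s}}^2=\int\frac{\|\hat\sigma(k)\|_2^2\,\varpi(k)}{(1+|\rho|^2+|k|^2)^{s}}\,dk,\qquad\Big|\int g\,d\sigma\Big|\le\|g\|_{H^s}\|\sigma\|_{H^{-s}}.\tag{2}$$
Note that $0\le\varpi(k)\le C|k|^m$. The norm $\|g\|_{H^s}$ is log-convex in $s$. For integer $s\ge0$ and $g$ supported in a fixed compact set, it is bounded by a multiple of the Sobolev norm in coordinates.

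**Non-stationary phase.** We use two forms of integration by parts for $\int ae^{i\Psi}$, where $\Psi$ is real and $a$ is supported in a fixed compact set (see Hörmander, 1983, §7.7). Suppose that one of the following holds on the support of $a$, with $K\ge1$.

- **(N1)** $|\nabla\Psi|\ge cK$, all derivatives of $\Psi$ are $O(K)$, and $\nabla^ja=O(1)$ for all $j\ge0$.
- **(N2)** $|\nabla\Psi|\ge cK^{1/2+\eta}$, all derivatives of $\Psi$ are $O(K)$, and $\nabla^ja=O(K^{j/2})$ for all $j\ge0$.

Then the integral is $O(K^{-L})$ for every $L$. For (N2), rescale by $K^{-1/2}$. The derivatives of $a$, and those of $\Psi$ of order at least two, become bounded. Each integration by parts then gains $K^{-\eta}$.

**Lemma A.1.** *Let $G$ be an entire function from $\mathbb C^d$ to a Banach space, with $\|G(z)\|\le C_0e^{R|z|}$. For fixed $z,z_0\in\mathbb C^d$,*
$$\|G(z)\|\lessapprox\int_{[0,1]^d}\|G(z_0+iy)\|\,dy,$$
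*uniformly over such $G$.*

*Proof.* Let $G_J$ be the Taylor polynomial of degree $J$ at $0$. By Cauchy's estimates, $\|G-G_J\|\le(C/J)^J$ on any fixed ball, for large $J$.

Expand $y\mapsto G_J(z_0+iy)$ in products of orthonormal Legendre polynomials on $[0,1]$. There are at most $(J+1)^d$ products, each bounded by $C^J$ on any fixed compact subset of $\mathbb C^d$. Hence, for some $C_1>1$,
$$\|G_J(z)\|\le C_1^J\int_{[0,1]^d}\|G_J(z_0+iy)\|\,dy .$$
Take $J=\lfloor\eta\log N/\log C_1\rfloor$. Then $C_1^J\le N^\eta$, and $(CC_1/J)^J$ is negligible. ∎

**Lemma A.2.** *Let $b$ range over a compact set of upper triangular matrices with positive diagonal. Define $P'\in\mathcal O_d$ by $P^Tb=b'P'^T$, where $b'$ is upper triangular with positive diagonal.*

1. *The difference $h_P(bXb^T)-h_{P'}(X)$ does not depend on $X$. Under the isometry $X\mapsto bXb^T$, the gradient of $\langle k,h_P\rangle$ at $bb^T$ pulls back to $P'\mathrm{diag}(k)P'^T$.*
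2. *The maps $P\mapsto P'$ are uniformly bi-Lipschitz diffeomorphisms. They fix $\mathcal E$ pointwise, preserve $\mathcal G=\mathcal O_2\times\{\pm1\}^{d-2}$, and move the points of $T_1\mathcal E$ by $O(|b_{12}|)$.*
3. *If $\xi\in\Xi$, $K>0$ and $k$ is ordered like $\xi$, then*
$$\|P\,\mathrm{diag}(k)P^T-K\,\mathrm{diag}(\xi)\|_F\ge c\big(|k-K\xi|+K\,\mathrm{dist}(P,\mathcal E)\big).$$

*Proof.* (1) We have $h_j(b'Xb'^T)=h_j(X)+2\log b'_{jj}$. The differential of $h$ at $I$ extracts the diagonal.

(2) The factorization is smooth, and the inverse map is the one associated with $b^{-1}$. For $E\in\mathcal E$, we have $Eb=(EbE)E$. For $P\in\mathcal G$, the factorization reduces to that of the upper left $2\times2$ block. It gives $P'=P$ when $P\in T_1\mathcal E$ and $b_{12}=0$.

(3) Let $\Gamma$ be the left side. The Hoffman–Wielandt inequality gives $|k-K\xi|\le\Gamma$. By the triangle inequality,
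$$4\Gamma^2\ge K^2\|P\,\mathrm{diag}(\xi)-\mathrm{diag}(\xi)P\|_F^2=K^2\sum_{j,l}P_{jl}^2(\xi_j-\xi_l)^2\ge cK^2\sum_{j\ne l}P_{jl}^2 .$$
The last sum is at least $\frac12\mathrm{dist}(P,\mathcal E)^2$, because $(1-|P_{jj}|)^2\le\sum_{l\ne j}P_{jl}^2$. ∎

In particular, $|\nabla\langle k,h_P\rangle|=|k|$ everywhere, and $|h_P|\le R$ on $\mathcal B_R$.

### A.2. Exchanging two frequencies

**Lemma A.3.** *Let $\sigma$ be a complex measure on $\mathcal B_R$ of total variation at most $2$. Put $v=k_j-k_{j+1}$ and $\mathbf c(v)=\sqrt\pi\,\Gamma(iv)/\Gamma(\frac12+iv)$.*

*(a) $\|\hat\sigma(T_jk)\|_2=\|\hat\sigma(k)\|_2$.*

*(b) There is a fixed $\chi_0\in C_c^\infty((0,\pi))$ such that, for $|v|\ge1$ and every $L$,*
$$\hat\sigma(T_jk,P)=\frac1{\mathbf c(v)}\int_0^\pi\chi_0(\phi)(\sin\phi)^{-1+2iv}\,\hat\sigma(k,Pr_j(\phi))\,d\phi+O(|v|^{-L}).$$

*(c) For all $\eta,L>0$, with $\phi$ ranging over $[0,2\pi]$,*
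$$|\hat\sigma(T_jk,P)|\le CN^\eta(1+|v|)^{1/2}\int_{|\sin\phi|\ge cN^{-\eta}}|\hat\sigma(k,Pr_j(\phi))|\,d\phi+CN^{-L}.$$

By Stirling's formula, for $|v|\ge1$,
$$|1/\mathbf c(v)|\le C|v|^{1/2},\qquad|(1/\mathbf c)'(v)|\le C|v|^{-1/2}.\tag{3}$$

*Proof.* In $P^TMP$, take the Schur complement on the indices $j,j+1$ with respect to the larger indices. Write it as $e^x\Sigma$ with $\det\Sigma=1$. The pair $(x,\Sigma)$ stays in a compact set. Put
$$Q(\phi)=(-\sin\phi,\cos\phi)\,\Sigma\,(-\sin\phi,\cos\phi)^T.$$
Coordinates $j$ and $j+1$ of $h_{Pr_j(\phi)}(M)$ are $x-\log Q(\phi)$ and $x+\log Q(\phi)$. The other coordinates do not depend on $\phi$. Since $\rho_j-\rho_{j+1}=1/2$,
$$\hat\sigma(k,Pr_j(\phi))=f_v(\phi),\qquad\hat\sigma(T_jk,Pr_j(\phi))=f_{-v}(\phi),\qquad f_{\pm v}=\int Q^{-1/2\mp iv}\,d\tilde\sigma .$$
Here the measure $\tilde\sigma$ has bounded total variation and is the same for both signs.

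(a) Write $Q(\phi)=|1-\omega e^{2i\phi}|^2/(1-|\omega|^2)$ with $|\omega|<1$. By the binomial series, the coefficient of $e^{2il\phi}$ in $Q^{-\zeta}$, for $l\ge0$, is
$$\frac{(\zeta)_l}{l!}\,\omega^l\,\Big[(1-|\omega|^2)^\zeta\,{}_2F_1(\zeta,\zeta+l;l+1;|\omega|^2)\Big].$$
For $-l$, replace $\omega$ by $\bar\omega$. Euler's transformation shows that the bracket is invariant under $\zeta\mapsto1-\zeta$. So the Fourier coefficients of $f_{-v}$ are those of $f_v$ multiplied by $(\frac12-iv)_{|l|}/(\frac12+iv)_{|l|}$, which has modulus one. Apply Parseval's identity and integrate in $P$.

(b) Let $a=Q(0)$ and $\tilde Q(t)=(1,t)\Sigma(1,t)^T=a(t-t_0)^2+1/a$. For $\operatorname{Re}\zeta>1/2$,
$$\int_{\mathbb R}\tilde Q^{-\zeta}\,dt=\sqrt\pi\,\frac{\Gamma(\zeta-\frac12)}{\Gamma(\zeta)}\,a^{\zeta-1}.$$
Fix $\chi_1\in C_c^\infty(\mathbb R)$ equal to one on $[t_0-1,t_0+1]$ for every $\Sigma$ that occurs. Substitute $y=\log\tilde Q(t)$ on the two branches $t_\pm(y)$. This gives
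$$\int(1-\chi_1)\tilde Q^{-\zeta}\,dt=\int e^{-(\zeta-1/2)y}A(y)\,dy,\qquad A(y)=\sum_\pm\frac{1-\chi_1(t_\pm(y))}{2\sqrt{a-e^{-y}}}.$$
The function $A$ is smooth and vanishes near the lower endpoint $-\log a$. Its derivatives of positive order are $O(e^{-y})$, uniformly in $\Sigma$. After $L$ integrations by parts, the integral is therefore $O(|\zeta-\frac12|^{-L})$, uniformly for $\frac12<\operatorname{Re}\zeta\le1$. Letting $\zeta\to\frac12+iv$, we obtain
$$\mathbf c(v)\,Q(0)^{-1/2+iv}=\int\chi_1\tilde Q^{-1/2-iv}\,dt+O(|v|^{-L}).$$
Put $t=-\cot\phi$, so that $\tilde Q(t)=Q(\phi)/\sin^2\phi$. Integrate against $\tilde\sigma$ and use (3).

(c) If $|v|\ge N^{\eta/2}$, this follows from (b) and (3). Suppose $|v|<N^{\eta/2}$. The function $Q$ has positive real part on a fixed complex strip around $\mathbb R$. Hence the $l$-th Fourier coefficient of $f_v$ is $O(e^{\pi|v|/2-c|l|})$.

Let $S$ be the sum of the moduli of these coefficients. By the proof of (a), $S$ bounds both $\|f_v\|_\infty$ and $\|f_{-v}\|_\infty$. The indices $|l|>N^\eta$ contribute a negligible amount, so
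$$S\le\frac{3N^\eta}{2\pi}\int_0^{2\pi}|f_v|\,d\phi+CN^{-L}.$$
The region $|\sin\phi|<N^{-\eta}/6$ contributes at most $S/2$ to the right side. Moving this term to the left proves (c). ∎

### A.3. Proof of Proposition 3.1

Consider the word
$$(j_1,\dots,j_m)=(1,\dots,d-1,\ 1,\dots,d-2,\ \dots,\ 1).$$
The product $T_{j_1}\cdots T_{j_m}$ reverses the coordinates, so it maps $k$ to $-k^*$. Applying Lemma A.3(c) $m$ times gives, up to a negligible error,
$$|\hat\sigma(-k^*,P)|\le CN^{m\eta}(1+|k|)^{m/2}\int_{\min_a|\sin\phi_a|\ge cN^{-\eta}}\big|\hat\sigma\big(k,Pr_{j_1}(\phi_1)\cdots r_{j_m}(\phi_m)\big)\big|\,d\phi .$$

Give the angles independent laws with densities proportional to $|\sin\phi_a|^{j_a-1}$. The product of the rotations is then Haar distributed on $\mathrm{SO}_d$, which is Hurwitz's parametrization. Indeed, the first $d-1$ factors send $e_d$ to a uniform point of the sphere. By induction, the product of the others is Haar distributed on the stabilizer of $e_d$.

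On the region of integration, the joint density is at least $cN^{-dm\eta}$. Since $\eta$ is arbitrary,
$$\|\hat\sigma(-k^*)\|_\infty\lessapprox(1+|k|)^{m/2}\|\hat\sigma(k)\|_1 .$$
By Lemma A.3(a),
$$\|\hat\sigma(k)\|_2^2=\|\hat\sigma(-k^*)\|_2^2\le\|\hat\sigma(-k^*)\|_\infty\|\hat\sigma(-k^*)\|_1 .$$
As $\sigma$ is real, $\hat\sigma(-k^*)$ is the complex conjugate of $\hat\sigma(k^*)$. ∎

### A.4. The comparison inequalities in Theorems 2.2–2.4

Let $\sigma=\mu-\nu$. For $k\in\mathcal C$, the cube $k+(d,d-1,\dots,1)+[0,1]^d$ lies in $\mathcal C$. Let $a(k)$ be the integral of $|x|\,w_\sigma(x/|x|)$ over this cube.

The function $t\mapsto e^{i|x|t}$ is $|x|$-Lipschitz, so $\|F_\sigma(ix)\|_1\le|x|\,w_\sigma(x/|x|)$ for $x\in\mathcal C$. Apply Lemma A.1 to $z\mapsto F_\sigma(z+ik,\cdot)\in L^1(dP)$. It gives $\|\hat\sigma(k)\|_1\lessapprox a(k)$.

Let $1\le K\le N$ and $\mathcal C_K=\mathcal C\cap\{|k|\le K\}$. Each cube lies in a spherical shell of bounded width. Polar coordinates, together with Cauchy–Schwarz for the last bound, give
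$$\sup_{\mathcal C_K}a\le CK^d\,\mathrm D_1,\qquad\int_{\mathcal C_K}a\le CK^{d+1}\,\mathrm D_1,\qquad\int_{\mathcal C_K}a^2\le CK^{d+2}\,\mathrm D_2^2 .$$
By Lemma A.3(a), $\|\hat\sigma(k)\|_2$ is symmetric in the coordinates of $k$. Proposition 3.1 and Cauchy–Schwarz therefore yield
$$\int_{|k|\le K}\|\hat\sigma(k)\|_2^2\,\varpi(k)\,dk\lessapprox K^{3m/2}\int_{\mathcal C_K}a^2\le CK^{2s}\,\mathrm D^2,$$
for each of the pairs $(\mathrm D,s)=(\mathrm D_1,\kappa+\frac12)$ and $(\mathrm D_2,\kappa')$.

Sum over dyadic shells in (2). Since $\hat\sigma$ is bounded, the frequencies $|k|>N$ contribute at most $CN^{n-2s}\le CN^{-2}$. Thus
$$\|\sigma\|_{H^{-s}}\le C_\eta(N^\eta\,\mathrm D+N^{-1}).$$
Choose $N=2+1/\mathrm D$, or let $N\to\infty$ if $\mathrm D=0$. As $\mathrm D\le2R$, we get
$$\|\sigma\|_{H^{-s}}\le C_\beta\,\mathrm D^\beta\qquad\text{for all }\beta\in(0,1).\tag{4}$$
This proves sufficiency in Theorem 2.3.

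Now let $g$ be 1-Lipschitz with $g(I)=0$. Multiply it by a fixed cutoff equal to one near $\mathcal B_R$, and mollify in coordinates at scale $\delta\le1$. The result $g_\delta$ satisfies $|g-g_\delta|\le C\delta$ on $\mathcal B_R$. It also satisfies $\|g_\delta\|_{H^s}\le C\delta^{1-s}$, first for integers $s\ge1$ and then for all $s\ge1$ by log-convexity. By (2),
$$W_1\le C\big(\delta+\delta^{1-s}\|\sigma\|_{H^{-s}}\big).$$
Optimizing $\delta$ gives $W_1\le C\|\sigma\|_{H^{-s}}^{1/s}$. With (4), this proves $\alpha(\mathrm D_1)\ge1/(\kappa+\frac12)$. Since $\mathrm D_q\ge\mathrm D_2$ for $q\ge2$, it also proves $\alpha(\mathrm D_q)\ge1/\kappa'$. ∎

### A.5. Proof of Proposition 3.2

Write $\sigma_\xi=-\operatorname{Im}\tau$, where
$$\tau=\chi_N\Big(\int\psi(t)e^{-itN\langle\xi,h\rangle}dt\Big)dh\,du .$$
The total variation of $\tau$ is $O(V)$. For bounded $z$, the transform $F_\tau(z+ik,P)$ is an integral over $t\in[2,3]$ of oscillatory integrals with amplitude $\chi_Ne^{\langle z,h_P\rangle}$ and phase
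$$\Psi=\langle k,h_P\rangle-tN\langle\xi,h\rangle .$$
By Lemma A.2(1), the gradient of $\Psi$ at $M=bb^T$ pulls back to
$$P'\mathrm{diag}(k)P'^T-tN\,\mathrm{diag}(\xi).\tag{5}$$

If $f(r)=\int e^{irx}\check f(x)\,dx$, put $\|f\|_{\mathcal A}=\|\check f\|_{L^1}$. This norm is submultiplicative. It is invariant under dilations and under multiplication by $e^{irx_0}$. Cauchy–Schwarz and Plancherel give
$$\|f\|_{\mathcal A}^2\le C\|f\|_{L^2}\|f'\|_{L^2}.\tag{6}$$
Fix $\varphi\in C_c^\infty((1,4))$ equal to one on $[3/2,7/2]$. For $\vartheta\in S^{d-1}$, define
$$\mathcal N(z,\vartheta)=\int\big\|r\mapsto\varphi(r/N)F_\tau(z+ir\vartheta,P)\big\|_{\mathcal A}\,dP .$$
The integrand is always at most $CVe^{R|z|}$.

**Step 1: reduction to frequencies of size $N$.** The $KR$ norm of a slice equals the $\mathcal A$ norm of $f(r)=F_{\sigma_\xi}(ir\theta,P)/r$. This function is the Fourier transform of a bounded function supported in $[-R,R]$. Hence $\|f\|_\infty$, $\|f\|_{L^2}$ and $\|f'\|_{L^2}$ are bounded.

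If $|k|\notin[3N/2,7N/2]$, the norm of (5) is at least $c(N+|k|)$. By (N2), $F_\tau(ik,P)=O((N+|k|)^{-L})$ there. So $(1-\varphi(|r|/N))f(r)$ has negligible $L^2$ norm, where near $r=0$ we also use that $f$ is bounded. By (6), its $\mathcal A$ norm is negligible.

On the support of $\varphi(|r|/N)$, the factor $1/r$ agrees with a function of $\mathcal A$ norm $O(1/N)$. Therefore
$$w_{\sigma_\xi}(\theta)\lessapprox N^{-1}\big(\mathcal N(0,\theta)+\mathcal N(0,-\theta)\big).\tag{7}$$

Suppose two coordinates of $\theta$ are closer than a sufficiently small constant. Then (5) has norm at least $cN$ for $k=\pm r\theta$ and $N\le r\le4N$, by the Hoffman–Wielandt inequality. In that case (7) is negligible, by (N2) and (6). We assume from now on that the coordinates of $\theta$ are separated by a constant.

**Step 2: frequencies ordered like the plate.** Let $T=I$. If $\varepsilon=1$, we also allow $T=T_1$. Let $\vartheta$ be a unit vector with separated coordinates such that $T\vartheta$ is ordered like $\xi$, and let $y\in[0,1]^d$. We claim that
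$$\mathcal N(\rho+iy,\vartheta)\lessapprox VN^{-m+\varepsilon/2}.\tag{8}$$
We also claim that, for small $\eta>0$, the left side is negligible unless $|T\vartheta-\xi|\le CN^{-1+3\eta}$.

Put $k=y+r\vartheta$ with $N\le r\le4N$, put $\delta=N^{-1/2+\eta}$, and fix $t$. When $\varepsilon=1$, we have $b_{12}=O(N^{-1/2})$ on the support of $\chi_N$. So parts 2 and 3 of Lemma A.2 bound the norm of (5) from below by
$$c\big(|Tk-tN\xi|+N\,\mathrm{dist}(P,T\mathcal E)\big)-CN^{1/2}.$$
By (N2), the oscillatory integral is negligible unless $\mathrm{dist}(P,T\mathcal E)\le\delta$. Since $h_{PE}=h_P$ for $E\in\mathcal E$, we may then write
$$P=e^Yr_1(\phi)T,\qquad Y^T=-Y,\qquad\|Y\|+|\phi|\le C\delta .$$
Here we take $\phi=0$ if $\varepsilon=0$, and $Y_{12}=0$ if $\varepsilon=1$. Call all the coordinates $(h,u)$ *free*, except $u_{12}$ when $\varepsilon=1$. Put
$$\Lambda=|Tk-tN\xi|+N\|Y\|.$$

We first bound the free derivatives of $\Psi$ from above. Together with all free derivatives,
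$$h_P=h_{r_1(\phi)T}+O(\|Y\|),\qquad h_{r_1(\phi)T}=Th+O(\delta^2).$$
The second relation is trivial if $\varepsilon=0$. If $\varepsilon=1$, it involves only the Schur complement on the indices $1,2$, which depends only on $(h_1,h_2,u_{12})$. At $\phi=u_{12}=0$, the rotated complement is diagonal, and its first-order variations in $\phi$ and $u_{12}$ are off-diagonal. They therefore do not change $h$ to first order. It follows that all free derivatives of $\Psi$ are $O(\Lambda+N^{2\eta})$.

We next bound the free gradient from below. By Lemma A.2(2), $P'$ has the same form $e^{Y'}r_1(\phi')T$, with $|\phi'|\le C\delta$ and $\|Y'\|\asymp\|Y\|$. For the last relation, note that $\|Y\|$ is comparable to the distance from $P$ to $\mathcal E$ if $\varepsilon=0$, and to $\mathcal G$ if $\varepsilon=1$.

Expand (5) to first order in $Y'$ and $\phi'$. Up to errors $O(N^{2\eta})$, its diagonal is $Tk-tN\xi$, and its off-diagonal entries are
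$$Y'_{jl}\big((Tk)_l-(Tk)_j\big),$$
except at $\{j,l\}=\{1,2\}$ when $\varepsilon=1$. The differences in parentheses have modulus at least $cN$. Moreover,
$$u_{12}(bXb^T)=u_{12}(bb^T)+(b_{11}/b_{22})\,u_{12}(X).$$
So for $\varepsilon=1$, the free directions pull back to exactly the symmetric matrices with zero $(1,2)$ entry. In both cases, the free gradient has norm at least $c\Lambda-CN^{2\eta}$.

By (N1) in the free coordinates, the integral is negligible when $\Lambda\ge N^{3\eta}$. The remaining case requires $|T\vartheta-\xi|\le CN^{-1+3\eta}$. It also requires $\|Y\|\le N^{-1+3\eta}$ and $|\phi|\le C\delta$. These last two conditions define a set of matrices $P$ that is independent of $r$ and $t$ and has measure $O(N^{-m+\varepsilon/2+3m\eta})$.

On this set, the integrand of $\mathcal N$ is at most $CV$. Off it, the integrand is negligible by (6), because the $r$-derivative of $F_\tau$ is bounded. This proves both claims.

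**Step 3: the cost of one exchange.** Let $\vartheta$ be a unit vector with separated coordinates, and let $y\in[0,1]^d$. Apply Lemma A.3(b) to $\tau$ with $k=y+r\vartheta$. The gap $v$ is an affine function of $r$, and $|v|\asymp N$ for $N\le r\le4N$.

Multiplication by $(\sin\phi)^{2iv}$ preserves the $\mathcal A$ norm. By (3) and (6), $1/\mathbf c(v)$ agrees on the support of $\varphi(r/N)$ with a function of $\mathcal A$ norm $O(N^{1/2})$. The error term is negligible. Its $r$-derivative is polynomially bounded, since this holds for the other two terms of the identity. By (6), its contribution is negligible too. Invariance of the Haar measure now gives
$$\mathcal N(\rho+iT_jy,T_j\vartheta)\lessapprox N^{1/2}\,\mathcal N(\rho+iy,\vartheta).\tag{9}$$

**Step 4: sorting.** The vector $\xi$ has $\ell$ ascending pairs, so $\ell$ adjacent exchanges sort it in decreasing order. If $\varepsilon=0$, it also has $\ell$ descending pairs. If $\varepsilon=1$, then $T_1\xi$ has $m-\ell-1=\ell$ descending pairs, because $\xi_1>\xi_2$.

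Hence each of $\theta$ and $-\theta$ is obtained by $\ell$ adjacent exchanges from a vector covered by Step 2. By (8) and (9), uniformly in $y\in[0,1]^d$,
$$\mathcal N(\rho+iy,\pm\theta)\lessapprox VN^{-m+\varepsilon/2+\ell/2}=VN^{-3m/4+\varepsilon/4}.$$
The left side is negligible unless $\pm\theta$ is within $CN^{-1+3\eta}$ of a permutation of $\xi$.

Lemma A.1, applied in the space $L^1(\mathcal O_d;\mathcal A)$, transfers both statements to $\mathcal N(0,\pm\theta)$. Since $\eta$ is arbitrary, (7) completes the proof. ∎

### A.6. The lower bounds in Theorems 2.2–2.4

A real measure on $\mathcal B_R$ with mass zero and total variation at most $2$ is a difference of two probability measures on $\mathcal B_R$. It suffices to add a common atom to its positive and negative parts.

**One plate: Theorems 2.2 and 2.3.** Let $\mu-\nu$ be the image of $c\,\sigma_\xi/V$ under $M\mapsto OMO^T$, where $O\in\mathcal O_d$ and $c$ is a small constant. By (1), $\mathrm{Lip}(g_\xi)\le CN$ and $\|g_\xi\|_{H^s}\le CN^sV^{1/2}$. Testing against the rotated $g_\xi$ gives
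$$W_1(\mu,\nu)\ge c/N,\qquad\|\mu-\nu\|_{H^{-s}}\ge cN^{-s+1/2+\varepsilon/4}.\tag{10}$$

Draw $O$ from the Haar measure and, independently, $\xi$ uniformly in $\Xi$. For a fixed direction with sorted eigenvalues $\theta$, the expected distance between the slices is $c\,\mathbb E_\xi w_{\sigma_\xi}(\theta)/V$. The proximity condition of Proposition 3.2 has probability $O(N^{(-1+\eta)(d-1)})$. Integrating over directions, for any $\Pi$,
$$\mathbb E\,\mathrm{HSW}^\Pi(\mu,\nu)\lessapprox N^{-(d-1)}N^{-1-3m/4+\varepsilon/4}=N^{-\kappa+\varepsilon/4}.$$
For each $N$, some pair $(O,\xi)$ satisfies this bound.

Let $N\to\infty$ and compare with (10). The first inequality gives $\alpha(\mathrm{HSW}^\Pi)\le1/(\kappa-\varepsilon/4)$. The second shows that the inequality of Theorem 2.3 forces
$$s-\tfrac12-\tfrac\varepsilon4\ge\beta\big(\kappa-\tfrac\varepsilon4\big).$$
Letting $\beta\to1$ gives $s\ge\kappa+\frac12$. ∎

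**Many plates: Theorem 2.4.** Choose $J\asymp N^{d-1}$ points $\xi_a\in\Xi$ at mutual distances at least $1/N$. Since $d\ge3$, we have $JV\ge1$ for large $N$.

Let $s_a$ be independent uniform signs. Let $b_a$ be independent of each other and of the signs, and uniform in a small fixed neighborhood of $I$ in the upper triangular group. Define
$$f(M)=\sum_{a=1}^Js_a\,g_{\xi_a}(b_aMb_a^T),\qquad\sigma=f\,dh\,du .$$
The measure $\sigma$ is supported in $\mathcal B_R$.

The maps $M\mapsto bMb^T$ are affine in the coordinates $(h,u)$. So each summand of $\sigma$ is a bounded multiple of a triangular image of $\sigma_{\xi_a}$, and has mass zero. By parts 1 and 2 of Lemma A.2, its function $w$ is at most $Cw_{\sigma_{\xi_a}}$. For each $\theta$, only $O(N^{\eta(d-1)})$ indices satisfy the proximity condition of Proposition 3.2. Hence, for every realization,
$$\sup_\theta w_\sigma(\theta)\lessapprox VN^{-1-3m/4+\varepsilon/4}.\tag{11}$$

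The upper triangular matrices with positive diagonal act simply transitively. So for fixed $M\in\mathcal B_R$, the point $b_aMb_a^T$ has a bounded density. By (1), each partial derivative of $f/N$ at $M$ is a sum of independent, centered, bounded variables, with total variance $O(JV)$.

Apply Bernstein's inequality on a grid of mesh $N^{-d}$, and use $|\nabla^2f|\le CJN^2$ between grid points. With probability at least $1-N^{-3d}$,
$$\|\nabla f\|_\infty\le CN(JV)^{1/2}\log N.\tag{12}$$
Also $\mathbb E\|f\|_{L^2}^2\ge cJV$, while $\|f\|_{L^2}^2\le CJ^2$ always. The event on which (12) fails thus contributes $o(1)$ to this expectation. Hence some realization satisfies both (12) and $\|f\|_{L^2}^2\ge cJV$.

For that realization, take $\mu-\nu=c\,\sigma/\|f\|_{L^2}$. Its total variation is at most $2$ if $c$ is small. Testing against $f$ and using (11), we find
$$W_1(\mu,\nu)\ge\frac c{N\log N},\qquad\mathrm D_\infty(\mu,\nu)\lessapprox(V/J)^{1/2}N^{-1-3m/4+\varepsilon/4}\asymp N^{-\kappa'}.$$
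Since $\mathrm D_q\le\mathrm D_\infty$, this gives $\alpha(\mathrm D_q)\le1/\kappa'$ for every $q$. Together with Section A.4, it proves Theorem 2.4. ∎
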